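# How Many Linear Oracle Calls Does Statistical Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under restricted strong convexity and a decomposable regularizer, Frank-Wolfe type algorithms reach statistical precision with logarithmically many gradients, but with polynomially many calls to the linear oracle. We ask how well any estimator can do under these assumptions with $N$ calls. For all $N$ above a burn-in, we determine the dimension-free minimax error up to absolute constants. A budget of $N$ calls costs as much as a model approximation error of $\rho\sqrt{s/N}$, where $\rho$ is the constraint radius and $\sqrt s$ is the subspace compatibility. In particular, reaching the statistical precision $\epsilon_{stat}$ takes $\Theta(\rho^2/\epsilon_{stat}^2)$ calls. This removes the condition number from the known guarantee and shows that no logarithmic bound follows from these assumptions. With smaller budgets, the optimal estimator can be polynomially more accurate than every method that averages oracle answers. We also obtain a tight trade-off between samples and calls in Gaussian regression.

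## 1 Introduction

A parameter $\theta^\star\in\mathbb R^p$ can be estimated from far fewer than $p$ observations when it is sparse, of low rank, or otherwise structured. The structure is usually expressed by a norm $\varphi$, and one solves
$$\min_{\varphi(\theta)\le\rho} f(\theta), \tag{1}$$
where $f$ is an empirical loss. The general theory of such estimators rests on two assumptions: $\varphi$ is decomposable, and $f$ satisfies restricted strong convexity (RSC) [14].

The same assumptions also control computation. Together with restricted smoothness, they imply that projected gradient descent reaches statistical precision after logarithmically many projections, whatever the norm [1].

When projections are expensive, Frank-Wolfe (FW) type algorithms replace them with a linear oracle (LO). Li, Qu and Xu [13] analyze conditional gradient sliding (CGS) [12] and its variance-reduced version [9] under RSC and decomposability. For objective gap $\epsilon$, their gradient count is logarithmic in $1/\epsilon$, while their LO count is $\mathcal O(L\rho^2/\epsilon)$. For distance $\delta$ this becomes $\mathcal O(\kappa\rho^2/\delta^2)$, where $\kappa$ is the condition number.

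That LO count is optimal for general convex optimization [11]. An estimator, however, has a structured target and need not return a feasible point. So the optimization lower bound does not answer the following question: *under RSC and decomposability, how accurately can $\theta^\star$ be estimated with $N$ calls?*

**Related Work:** The classical LO lower bounds [10, 11] apply to methods whose output is a convex combination of oracle answers. Grimmer and Liu [7] treat unrestricted deterministic methods on strongly convex sets. Pokutta treats randomized methods on strongly convex sets [15] and on smooth sets [16]. These bounds concern the objective gap, forbid or penalize infeasibility, and do not impose decomposability.

Faster rates are known when more is assumed, for instance on polytopes [6], on nuclear norm balls [3], under complementarity conditions [5], and for atomic sets with well-conditioned sparse spans [18]. We know of no matching bounds for estimation with a general decomposable norm.

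Our algorithm combines CGS, the lifted FW method of Harchaoui, Juditsky and Nemirovski [8], and restarts on shrinking balls as in [2, 6, 11]. Our lower bound uses the fact that one oracle answer uncovers only a few hidden random choices on average. This idea appears in [4, 15] and, in a form close to ours, in [16].

**Contributions:** Informally, our results are as follows.

- We determine the minimax error with $N$ calls. For an exactly structured target it is of order
$$\epsilon_{stat}^2+\epsilon_{stat}\frac{\rho}{\sqrt N}+\frac{\tau s}{\sigma}\cdot\frac{\rho^2}{N}+\frac{\kappa s\rho^2}{N^2},\tag{2}$$
where $(\sigma,\tau)$ are the RSC parameters.
- A recentered version of CGS attains this error with $\mathcal O(\sqrt\kappa\log N)$ gradients. The loss need be neither convex nor globally smooth.
- The lower bound holds for randomized estimators that know the whole loss and may return any point. A version of it holds for regression with Gaussian design and Gaussian noise.
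- The main construction embeds an arbitrary estimation problem on a norm ball of radius of order $\rho\sqrt{s/N}$ into an exactly decomposable problem of radius $\rho$. The target becomes a vertex that $N$ calls do not find.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_V$ for the orthogonal projection onto $V$. The regularizer $\varphi$ is a norm, scaled so that $\|\cdot\|\le\varphi$. Its unit ball is $B$ and its dual norm is $\varphi^*$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Restricted Strong Convexity.** We use the two-sided condition of [1]. The loss $f$ is differentiable and, for all $\theta,h$,
$$\frac\sigma2\|h\|^2-\tau\varphi^2(h)\le f(\theta+h)-f(\theta)-\langle\nabla f(\theta),h\rangle\le\frac L2\|h\|^2+\tau\varphi^2(h).\tag{3}$$
We set $\kappa=L/\sigma\ge1$.

**Decomposable regularizer.** Given subspaces $M\subseteq\overline M$, the norm $\varphi$ is decomposable if $\varphi(x+y)=\varphi(x)+\varphi(y)$ for all $x\in M$ and $y\in\overline M^\perp$. The subspace compatibility $\Psi(\overline M)$ is the least $\Psi\ge0$ such that $\varphi\le\Psi\|\cdot\|$ on $\overline M$.

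**Assumptions.** Fix $\sigma,L,\rho>0$, $s\ge1$ and $\tau,\lambda,a\ge0$. An *instance* consists of a dimension $p$, a norm $\varphi$ with an oracle, a loss $f$ and a target $\theta^\star$, satisfying the following.

- **(A1)** $\varphi(\theta^\star)\le\rho$, and $\varphi$ is decomposable for a pair with $\Psi(\overline M)^2\le s$ and $\varphi(\Pi_{M^\perp}\theta^\star)\le a$.
- **(A2)** Condition (3) holds.
- **(A3)** $\varphi^*(\nabla f(\theta^\star))\le\lambda$.

Thus $a$ is the approximation error and $\lambda$ is the noise level.

**Oracle model.** The oracle returns $\mathrm{LO}(g)\in\arg\max_{v\in B}\langle g,v\rangle$, with $\mathrm{LO}(0)=0$. An *$N$-call estimator* knows $p$, the parameters and the entire function $f$. Its only access to $\varphi$ is through at most $N$ calls. Its queries and its output $\tilde\theta\in\mathbb R^p$ are arbitrary measurable functions of the previous answers and a random seed. The minimax error is
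$$\mathcal E(N)=\inf_{\text{$N$-call estimators}}\ \sup_{\text{instances}}\ \mathbb E\|\tilde\theta-\theta^\star\|^2 .$$

Our upper bounds hold for every tie-breaking rule. Our lower bounds use the *lexicographic oracle*, which returns the lexicographically largest maximizer.

### 2.1 Example: Gaussian Regression

We observe $X\in\mathbb R^{n\times p}$ and $y=X\theta^\star+\nu\varepsilon$, where all entries of $X$ and $\varepsilon$ are independent standard normal. Let $f(\theta)=\|y-X\theta\|^2/(2n)$. Suppose that $B$ has Gaussian width at most $\omega$, that is, $\mathbb E\varphi^*(G)\le\omega$ for $G\sim\mathcal N(0,I_p)$. The following lemma is standard.

**Lemma 1.** *With probability at least $0.9$, (A2) and (A3) hold with $\sigma=1/4$, $L=4$, $\tau=C\omega^2/n$ and $\lambda=20\nu\omega/\sqrt n$.*

## 3 Theoretical Results

**Definition.** Our bounds use three quantities.

- Statistical precision: $\epsilon_{stat}=\sqrt s\,\lambda/\sigma$. This is the usual estimation rate [14]. In [13] the same symbol denotes an optimization tolerance.
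- Effective radius: $R_N=s\lambda/\sigma+a+\rho\sqrt{s/N}$.
- Error at radius $R$: $\Phi_N(R)=\dfrac{\lambda R}\sigma+\left(\dfrac\tau\sigma+\dfrac\kappa N\right)R^2$.

**Parameter Specification.** Let
$$\delta_{\min}=\max\left\{\frac\rho{\sqrt N},\ 2^{11}\epsilon_{stat},\ \frac a{\sqrt s}\right\},\qquad F(R)=\frac{4\lambda R+32\tau R^2}\sigma,\qquad J=\lceil8\sqrt\kappa\rceil.$$
Let $T$ be the least nonnegative integer with $2^T\delta_{\min}\ge\rho$. For $0\le t\le T$, set
$$\delta_t=2^{T-t}\delta_{\min},\qquad \rho_t=\min\{2\rho,\,7\sqrt s\,\delta_t\},\qquad
r_t^2=\begin{cases}\delta_t^2/4,&t<T,\\ 8F(\rho_T)+\kappa\rho_T^2/N,&t=T.\end{cases}$$

The algorithm alternates two procedures. Locate turns an estimate that is accurate in the Euclidean norm into one that is accurate in $\varphi$. It never uses $f$, so its cost does not involve $\kappa$. Slide runs CGS on a small translate of $B$, for which one linear optimization costs one call. This translate is not intersected with the feasible set of (1).

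> **Algorithm 1: Recentered CGS**
>
> Set $\theta_0=0$. For $t=0,\dots,T$:
>
> 1. Let $\bar\theta_t=\mathrm{Locate}(\theta_t,\delta_t)$ and $Q_t=\bar\theta_t+\rho_tB$.
> 2. Let $\theta=\bar\theta_t$ and $r=\min\{7\delta_t,\rho_t\}$.
> 3. While $r>r_t$, set $\theta\leftarrow\mathrm{Slide}(Q_t,\theta,r)$ and then $r\leftarrow r/2$.
> 4. Let $\theta_{t+1}=\theta$.
>
> Return $\tilde\theta=\theta_{T+1}$.
>
> **Locate$(x,\delta)$.** Starting at $(0,0)$, run $\lceil16\rho^2/\delta^2\rceil$ FW steps on
> $$\min\left\{\tfrac12\|y-x\|^2+\delta u/\sqrt s\ :\ \varphi(y)\le u\le\rho\right\}.$$
> Return the final $y$.
>
> **Slide$(Q,x_0,r)$.** Set $y_0=x_0$. For $k=1,\dots,J$, with $\gamma_k=\frac2{k+1}$, $\beta_k=\frac{2L}k$ and $\eta_k=\frac{Lr^2}{Jk}$:
>
> 1. Let $z_k=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1}$.
> 2. Run FW over $Q$ on $g_k(x)=\langle\nabla f(z_k),x\rangle+\frac{\beta_k}2\|x-x_{k-1}\|^2$ until an iterate $x_k$ satisfies $\max_{x\in Q}\langle\nabla g_k(x_k),x_k-x\rangle\le\eta_k$.
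> 3. Let $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$.
>
> Return $y_J$.

**Theorem 1.** *Suppose $\tau s\le2^{-17}\sigma$ and $N\ge\kappa s\log(3\kappa)$. On every instance, Algorithm 1 uses $\mathcal O(N)$ LO calls and $\mathcal O(\sqrt\kappa\log(2N))$ evaluations of $\nabla f$, and*
$$\|\tilde\theta-\theta^\star\|^2\le C\,\Phi_N(R_N).$$
*Moreover, the last center $\bar\theta_T$ is feasible for (1) and satisfies $\|\bar\theta_T-\theta^\star\|\le7\delta_{\min}$.*

**Remarks:** For $\delta\ge C(\epsilon_{stat}+a/\sqrt s)$, we obtain a feasible point within distance $\delta$ of $\theta^\star$ using
$$\mathcal O\big(\rho^2/\delta^2+\kappa s\log(3\kappa)\big)$$
calls. The corresponding count in [13] is $\mathcal O(\kappa\rho^2/\delta^2)$. Also, $\rho$ need only be an upper bound on $\varphi(\theta^\star)$, and the constraint need not be active.

Unlimited access to the loss does not improve this error.

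**Theorem 2.** *Suppose $\kappa\ge2$, $s\ge80$, $0<\tau s\le\sigma$, $\max\{s\lambda/\sigma,a\}\le\rho$ and $N\ge\kappa s$. Then*
$$\mathcal E(N)\ge c\,\Phi_N(R_N).$$
*The hard instances have dimension $\mathcal O(N)$ and convex, $L$-smooth quadratic losses. When $a=0$, they also satisfy $\varphi(\theta^\star)=\rho$.*

**Remarks:** Take $\lambda=a=0$, and let $\tau s/\sigma$ be a small constant. Projected gradient descent then reaches distance $\delta$ on these instances with $\mathcal O(\kappa\log(\rho/\delta))$ projections [1]. By Theorem 2, every LO-based estimator needs $\Omega(\rho^2/\delta^2)$ calls for small $\delta$.

The theorem is a worst case over norms. Our hard norms have $M\ne\overline M$, as the nuclear norm does, and $\dim\overline M$ is of order $N$. Faster rates for particular norms are therefore possible, but they must use more than (A1)–(A3) and oracle access.

**Corollary 1.** *Under the conditions of both theorems, if $N\ge C\kappa s\log(3\kappa)$, then*
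$$\mathcal E(N)\asymp\Phi_N(R_N).$$
*For $a=0$, this is the rate (2). In that case, fix any sufficiently large constant $A$. If $\lambda>0$ and $\rho^2/\epsilon_{stat}^2\ge C_A\kappa s\log(3\kappa)$, then the least $N$ with $\mathcal E(N)\le A\epsilon_{stat}^2$ is $\Theta_A(\rho^2/\epsilon_{stat}^2)$.*

When $\kappa s\ll N\ll\rho^2/\epsilon_{stat}^2$ and $\tau s\ll\sigma$, the rate (2) is much smaller than $\rho^2/N$. The usual FW variants cannot achieve it, as a version of the simplex example of [10, 11] shows.

**Proposition 1.** *Let $s\ge80$ and $N\ge4$. There is an instance, valid even for $\tau=\lambda=a=0$, on which every point of $\rho\,\mathrm{conv}\{\pm v_1,\dots,\pm v_N\}$ has squared error at least $9\rho^2/(128N)$, for any oracle answers $v_1,\dots,v_N$.*

Theorem 2 chooses the loss adversarially. The same trade-off holds in the model of Section 2.1, where the estimator receives $(X,y)$.

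**Theorem 3.** *Consider Gaussian regression over all dimensions, norms and targets that satisfy (A1) with $a=0$ and have Gaussian width at most $\omega$. Put $d=s\omega^2$. Suppose $s\ge80$, $\omega^2\ge C\log s$, $n\ge Cd$, $Cs\le N\le d/C$ and $\nu^2d/n\le\rho^2/N$. Let*
$$H=\nu\rho\sqrt{\frac d{nN}}+\frac{d\rho^2}{nN}+\frac{s\rho^2}{N^2}.$$
*Some $N$-call estimator has squared error $\mathcal O(H)$ with probability at least $0.9$ on every instance. Every $N$-call estimator has squared error at least $cH$ with probability at least $0.9$ on some instance.*

**Remarks:** The first term is the geometric mean of the statistical rate $\nu^2d/n$ and the FW rate $\rho^2/N$. The last term does not decrease with the sample size. The restriction $N\le d/C$ is needed to bound the width of our hard norms, and we claim no lower bound for Gaussian regression beyond it.

## 4 Conclusions

RSC and decomposability determine the value of a linear oracle call up to constants. With $N$ calls, one can confine the target to a $\varphi$-ball of radius $\mathcal O(R_N)$. In the worst case, decomposability gives no further help inside that ball. The optimal method locates the ball without using the loss, and then minimizes the loss over it without enforcing the original constraint.

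---

# Supplemental Material

## A Proof overview

The upper bound rests on one lemma for each procedure.

**Lemma 2.** *If $\|x-\theta^\star\|\le\delta$ and $\delta\ge a/\sqrt s$, then $\bar\theta=\mathrm{Locate}(x,\delta)$ satisfies*
$$\varphi(\bar\theta)\le\rho,\qquad\|\bar\theta-\theta^\star\|\le7\delta,\qquad\varphi(\bar\theta-\theta^\star)\le7\sqrt s\,\delta.$$
*Each FW step uses one LO call.*

**Lemma 3.** *Let $Q$ be a translate of $RB$ containing $x_0$ and $\theta^\star$. Suppose $\|x_0-\theta^\star\|\le r\le R$ and $r^2\ge8F(R)$. Then $\mathrm{Slide}(Q,x_0,r)$ returns a point of $Q$ within distance $r/2$ of $\theta^\star$, using $J$ gradients and $\mathcal O(\kappa R^2/r^2)$ LO calls.*

The lower bounds also rest on two lemmas. Throughout, $m=4N$. The first lemma hides vertices behind randomly signed points.

**Lemma 4 (Screening).** *Let $Z\subset\mathbb R^p$ be nonempty, compact and symmetric. Fix finitely many vectors $q_i$, and vectors $u_{ij}$ for $1\le j\le m$. For $\xi\in\{\pm1\}^m$, let*
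$$C_\xi=\mathrm{conv}\big(Z\cup\{\pm(q_i+\xi_ju_{ij})\}_{i,j}\big),\qquad C_\xi^+=\mathrm{conv}\big(C_\xi\cup\{\pm q_i\}_i\big).$$
*Suppose $C_\xi^+$ is full-dimensional. Let $B_\xi$ be the convex hull of $C_\xi$ and finitely many interior points of $C_\xi^+$.*

*Fix a deterministic procedure making at most $N$ calls, and let $\xi$ be uniform. There is an event of probability at least $1-\exp(-N/2)$ on which the procedure gets the same answers from the lexicographic oracles of $B_\xi$ and $C_\xi$. This event does not depend on the added interior points.*

The second lemma turns any point of any norm ball into a decomposable target. For $N\ge s\ge80$, put
$$\mu=\tfrac1{36}\sqrt{s/N},\qquad b=\sqrt{2/s}.$$
Let $K$ be a symmetric convex body inside the unit ball of a Euclidean space $W$, and let $w\in K$. Enlarge $W$ by new orthonormal vectors $e_0,e_1,u_1,\dots,u_m$. Let $B_U$ be the Euclidean unit ball of $U=\mathrm{span}\{u_j\}$. Define
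$$q_1=\tfrac12(e_0+e_1),\qquad v^\star=(1-2\mu)q_1+\mu w,$$
$$B=\mathrm{conv}\Big(\{\pm v^\star\}\cup\{\pm(q_1+\tfrac12\xi_ju_j)\}_j\cup\{\pm e_1\}\cup bB_U\cup K\Big).\tag{4}$$

**Lemma 5 (Embedding).** *For every $\xi$, the set (4) is the unit ball of a norm $\varphi\ge\|\cdot\|$, and $\Pi_WB=K$. The target $\theta^\star=\rho v^\star$ has $\varphi(\theta^\star)=\rho$ and satisfies (A1) with $a=0$.*

The coefficients defining $v^\star$ sum to $1-\mu<1$, so Lemma 4 hides $v^\star$. The estimator is then left with an unstructured problem on $\mu\rho K$. Different choices of $K$ give the three terms of $\Phi_N$.

We use two standard tools.

**FW bounds** [10, Theorems 1 and 2]. Consider a convex quadratic with Hessian $A$ on a compact convex set, and let $\Gamma$ be the maximum of $\langle x-y,A(x-y)\rangle$ over that set. FW with step sizes $2/(j+2)$ has objective gap at most $2\Gamma/(j+2)$ after $j\ge1$ steps. It finds an iterate with Wolfe gap at most $\eta$ within $\mathcal O(1+\Gamma/\eta)$ calls.

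**Gaussian bounds.** Chernoff's inequality gives $\mathbb P(\chi_k^2>2k)\le\exp(-k/8)$. Suppose also that a Gaussian vector $Y$ has at least $k$ covariance eigenvalues that are at least $v>0$. Then Chernoff's and Anderson's inequalities give, for every fixed $x$,
$$\mathbb P\big(\|Y-x\|^2\le vk/10\big)\le\exp(-k/2).\tag{5}$$

## B Proof of Lemma 1

The matrix deviation inequality [17, Theorem 9.1.1] states that, for every bounded set $S$,
$$\mathbb E\sup_{h\in S}\big|\|Xh\|-\sqrt n\|h\|\big|\le C_0\,\mathbb E\sup_{h\in S}|\langle G,h\rangle|.$$
Take $S=\{h:\|h\|\le1,\ \varphi(h)\le A\}$ with $A=\sqrt n/(80C_0\omega)$. By Markov's inequality and homogeneity, with probability at least $0.95$,
$$\big|\|Xh\|/\sqrt n-\|h\|\big|\le\tfrac14\big(\|h\|+\varphi(h)/A\big)\quad\text{for all }h.$$
Using $(x+y)^2\le2x^2+2y^2$, we get
$$\frac9{64}\|h\|^2-\frac{\varphi^2(h)}{32A^2}\le\frac{\|Xh\|^2}{2n}\le\frac{25}{16}\|h\|^2+\frac{\varphi^2(h)}{16A^2},$$
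which gives (A2).

Next, $\nabla f(\theta^\star)=-\nu X^\top\varepsilon/n$ has the law of $\nu\|\varepsilon\|G/n$, with $G$ independent of $\varepsilon$. Its expected dual norm is at most $\nu\omega/\sqrt n$. Markov's inequality gives (A3) with probability at least $0.95$. ∎

## C Proof of Lemma 2 and Lemma 3

### C.1 Proof of Lemma 2

We start with the usual consequence of decomposability [14]. For any $\Delta$,
$$\begin{aligned}\varphi(\theta^\star+\Delta)&\ge\varphi(\Pi_M\theta^\star)+\varphi(\Pi_{\overline M^\perp}\Delta)-a-\varphi(\Pi_{\overline M}\Delta)\\&\ge\varphi(\theta^\star)+\varphi(\Delta)-2a-2\sqrt s\|\Delta\|.\end{aligned}\tag{6}$$

On the lifted set, a linear function $\langle g,y\rangle+\delta u/\sqrt s$ is minimized at $(0,0)$ or at $(\rho\,\mathrm{LO}(-g),\rho)$. So each step costs one call. Here $\Gamma\le4\rho^2$, and the final objective gap is at most $\delta^2/2$. Comparing with the feasible point $(\theta^\star,\varphi(\theta^\star))$ gives
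$$\tfrac12\|\bar\theta-x\|^2+\frac\delta{\sqrt s}\big(\varphi(\bar\theta)-\varphi(\theta^\star)\big)\le\delta^2 .$$

Put $\Delta=\bar\theta-\theta^\star$ and $z=\|\bar\theta-x\|/\delta$, so that $\|\Delta\|\le(1+z)\delta$. By (6) and $a\le\sqrt s\,\delta$,
$$0\le\frac{\varphi(\Delta)}{\sqrt s\,\delta}\le5+2z-\frac{z^2}2\le7 .$$
This also forces $z\le2+\sqrt{14}<6$, so $\|\Delta\|\le7\delta$. ∎

### C.2 Proof of Lemma 3

We follow the CGS analysis of [12] and track the error terms in (3). All iterates lie in $Q$. For $x,y\in Q$, we have $\tau\varphi^2(x-y)\le E:=4\tau R^2$.

Let $\ell_k(x)=f(z_k)+\langle\nabla f(z_k),x-z_k\rangle$ and $d_k=\|x_k-\theta^\star\|$. Note that $y_k-z_k=\gamma_k(x_k-x_{k-1})$ and $y_{k-1}-z_k=\gamma_k(y_{k-1}-x_{k-1})$. Hence (3) gives
$$\begin{gathered}f(y_k)\le(1-\gamma_k)\ell_k(y_{k-1})+\gamma_k\ell_k(x_k)+\tfrac{L\gamma_k^2}2\|x_k-x_{k-1}\|^2+\gamma_k^2E,\\ \ell_k(y_{k-1})\le f(y_{k-1})+\gamma_k^2E,\qquad\ell_k(\theta^\star)\le f(\theta^\star)+E.\end{gathered}$$
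The stopping rule for $x_k$, applied at $x=\theta^\star$, is equivalent to
$$\ell_k(x_k)+\tfrac{\beta_k}2\|x_k-x_{k-1}\|^2\le\ell_k(\theta^\star)+\tfrac{\beta_k}2(d_{k-1}^2-d_k^2)+\eta_k .$$

Write $h_k=f(y_k)-f(\theta^\star)$. Since $L\gamma_k\le\beta_k$ and $\gamma_k\le1$, these inequalities combine to give
$$h_k\le(1-\gamma_k)h_{k-1}+\tfrac{\gamma_k\beta_k}2(d_{k-1}^2-d_k^2)+\gamma_k\eta_k+3\gamma_kE.$$
Multiply by $k(k+1)/2$ and sum over $k$. The sum telescopes, and
$$h_J\le\frac{4Lr^2}{J(J+1)}+3E .$$
On the other hand, (A2) and (A3) give $h_J\ge\frac\sigma2\|y_J-\theta^\star\|^2-2\lambda R-E$. Therefore
$$\|y_J-\theta^\star\|^2\le\frac{8\kappa r^2}{J^2}+F(R)\le\frac{r^2}4.$$

Each subproblem costs $\mathcal O(1+\beta_kR^2/\eta_k)=\mathcal O(JR^2/r^2)$ calls, and there are $J$ subproblems. ∎

## D Proof of Lemma 4 and Lemma 5

### D.1 Proof of Lemma 4

We run the procedure on $C_\xi$ and look at each sign only when it is needed. An index $j$ is *open* once $\xi_j$ has been looked at, and it stays open for later queries.

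For a query $g\ne0$, order points $v$ lexicographically by $(\langle g,v\rangle,v_1,\dots,v_p)$. The oracle's answer is the highest point in the generating set of $C_\xi$. Let $v(j,\epsilon)$ be the highest point of $\{\pm(q_i+\epsilon u_{ij})\}_i$. Let $v^\circ$ be the highest point of $Z\cup\{v(j,\xi_j):j\text{ open}\}$.

Repeat the following step as long as some unopened $j$ and some sign $\epsilon$ have $v(j,\epsilon)$ strictly above $v^\circ$. Choose such a pair with the highest $v(j,\epsilon)$, open $j$, and update $v^\circ$. Call the opening a *hit* if $\xi_j=\epsilon$. When the loop ends, $v^\circ$ is the correct answer.

A hit ends the loop, so there are at most $N$ hits in total. Given the past, each opening is a hit with probability $1/2$. By Hoeffding's inequality, the probability that all indices are eventually opened is at most
$$\mathbb P\big(\mathrm{Bin}(4N,\tfrac12)\le N\big)\le\exp(-N/2).$$

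Suppose instead that some $j$ is never opened. Then every answer to a nonzero query $g$ is at least as high as all the points $\pm q_i\pm u_{ij}$. Averaging over the sign of $u_{ij}$ shows that the answer maximizes $\langle g,\cdot\rangle$ over $C_\xi^+$. Interior points of $C_\xi^+$ have strictly smaller value, so the oracle of $B_\xi$ gives the same answer. By induction on the queries, the two runs coincide. ∎

### D.2 Proof of Lemma 5

The generators in (4) have Euclidean norm at most one and span the space. Their $W$-components lie in $K$, and $K\subset B$. This proves the first sentence of the lemma.

Write $\|\cdot\|_K$ for the norm on $W$ with unit ball $K$. We claim that
$$\varphi(\alpha v^\star+\beta e_1+x)=|\alpha|+|\beta|+\|x\|_K\qquad(\alpha,\beta\in\mathbb R,\ x\in W).\tag{7}$$
The upper bound is the triangle inequality.

For the lower bound, we may assume $\alpha\ge0$ by symmetry. Choose a linear functional $g$ on $W$ with $|g|\le1$ on $K$ and $g(x)=\|x\|_K$. Put
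$$\gamma=\frac{1-\mu g(w)}{1-2\mu}-1\in[0,6\mu].$$
Extend $g$ to the whole space by
$$g(e_1)=\mathrm{sign}\,\beta,\qquad g(q_1)=1+\gamma,\qquad g(u_j)=-2\gamma\xi_j .$$
Then $g(v^\star)=1$ and $g(q_1+\frac12\xi_ju_j)=1$ for every $j$. On $bB_U$,
$$|g|\le2\gamma b\sqrt m\le24\mu b\sqrt N=\tfrac{2\sqrt2}3<1 .$$
Thus $|g|\le1$ on $B$. Evaluating $g$ at $\alpha v^\star+\beta e_1+x$ proves (7). In particular, $\varphi(v^\star)=1$.

Let $z=\frac{1-2\mu}2e_1+\mu w$, so that $v^\star=\frac{1-2\mu}2e_0+z$. Take
$$M=\mathrm{span}\{v^\star\},\qquad\overline M=\mathrm{span}\{e_0,z\}\oplus U .$$
Then $M\subseteq\overline M$ and $\overline M^\perp\subseteq\mathrm{span}\{e_1\}\oplus W$. So (7) gives decomposability.

It remains to bound the compatibility. We have $\varphi(z)\le\frac12$ and $\|z\|\ge\frac14$, so $\varphi(z)\le2\|z\|$. We also have $\varphi(e_0)\le3/(1-2\mu)\le6$, and $\varphi(u)\le\|u\|/b$ on $U$. Since $e_0$, $z$ and $U$ are mutually orthogonal, Cauchy-Schwarz gives
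$$\Psi(\overline M)^2\le36+4+s/2\le s.\qquad∎$$

## E Proof of Corollary 1 and Proposition 1

### E.1 Proof of Corollary 1

Run Algorithm 1 with parameter $N/C$, so that it makes at most $N$ calls. This changes $\Phi_N(R_N)$ by at most a constant factor, and Theorem 2 gives the matching lower bound.

For $a=0$, we have $R_N=\sqrt s(\epsilon_{stat}+\rho/\sqrt N)$. Expanding $\Phi_N(R_N)$ and using $\tau s\le\sigma$ and $\kappa s\le N$ gives (2).

The rate (2) is $\mathcal O(\epsilon_{stat}^2)$ once $N\ge\rho^2/\epsilon_{stat}^2$. Its second term forces $\mathcal E(N)>A\epsilon_{stat}^2$ at $N=\lfloor c\rho^2/(A\epsilon_{stat})^2\rfloor$. This value of $N$ is above the burn-in when $C_A$ is large. Since $\mathcal E$ is nonincreasing, the last claim follows. ∎

### E.2 Proof of Proposition 1

Work in $\mathrm{span}\{e_0,u_1,\dots,u_m\}$. Let $B$ be the convex hull of the points $\pm(e_0+u_j)/2$ and the Euclidean ball of radius $s^{-1/2}$. Let $M=\overline M$ be the whole space, and set
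$$\theta^\star=\frac\rho m\sum_j\frac{e_0+u_j}2,\qquad f(\theta)=\frac\sigma2\|\theta-\theta^\star\|^2.$$
This is an instance with $\tau=\lambda=a=0$.

The lexicographic oracle returns generators of $B$. Choose a set $S$ of $N$ indices containing every $j$ for which $\pm(e_0+u_j)/2$ is among the answers. Let $g=e_0-N^{-1/2}\sum_{j\in S}u_j$, so that $\|g\|=\sqrt2$.

Every answer satisfies $|\langle g,v_i\rangle|\le\frac12(1-N^{-1/2})$. For answers in the Euclidean ball, this holds because $\sqrt{2/s}\le\frac14$. On the other hand, $\langle g,\theta^\star\rangle=\frac\rho2(1-\frac14N^{-1/2})$. The distance is therefore at least $3\rho/(8\sqrt{2N})$. ∎

## F Proof of Theorem 1

We show by induction that $\|\theta_t-\theta^\star\|\le\delta_t$ for $t\le T$. For $t=0$, this follows from $\delta_0\ge\rho$.

Assume the bound at stage $t$. Lemma 2 and $\varphi(\theta^\star)\le\rho$ give $\theta^\star\in Q_t$ and $\|\bar\theta_t-\theta^\star\|\le\min\{7\delta_t,\rho_t\}$.

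We also have $8F(\rho_t)\le r_t^2$. For $t=T$, this holds by definition. For $t<T$,
$$8F(\rho_t)\le224\,\epsilon_{stat}\delta_t+12544\,\frac{\tau s}\sigma\delta_t^2\le\frac{\delta_t^2}4 .$$
So Lemma 3 applies to every call of Slide, and $\|\theta_{t+1}-\theta^\star\|\le r_t$. Since $r_t=\delta_{t+1}$ for $t<T$, the induction is complete.

At the last stage, $\rho_T\le7\sqrt s\,\delta_{\min}\le CR_N$. Hence $r_T^2\le C\Phi_N(R_N)$. The claim about $\bar\theta_T$ follows from Lemma 2.

**Gradient Complexity and LO Complexity:** We have $T\le\lceil\log_2\sqrt N\rceil$. Each stage $t<T$ calls Slide at most four times. The last stage calls it at most $1+\log_2\sqrt N$ times, because $r$ starts at or below $\rho_T$ and $r_T\ge\rho_T/\sqrt N$. This gives the gradient bound.

The LO calls come from three sources.

- Locate uses $\sum_t\lceil16\rho^2/\delta_t^2\rceil=\mathcal O(N)$ calls.
- In the last stage, the cost bounds of Slide form a geometric series with sum $\mathcal O(\kappa\rho_T^2/r_T^2)=\mathcal O(N)$.
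- In a stage $t<T$, Slide uses $\mathcal O(\kappa\min\{\rho^2/\delta_t^2,s\})$ calls. The stages with $\delta_t\ge\rho/\sqrt s$ cost $\mathcal O(\kappa s)$ in total. There are $\mathcal O(1+\log(N/s))$ other stages, each costing $\mathcal O(\kappa s)$.

Finally, $\kappa s(1+\log(N/s))\le\kappa s(1+\log\kappa)+N\le2N$. ∎

## G Proof of Theorem 2

**The statistical floor.** On $\mathbb R^2$, take $\varphi=\sqrt s\|\cdot\|$ and $M=\overline M=\mathbb R^2$. Consider the two targets
$$\Big(\sqrt{\rho^2/s-\epsilon_{stat}^2},\ \pm\epsilon_{stat}\Big).$$
Let $f$ be $\sigma/2$ times the squared distance to their midpoint. Both targets satisfy (A1)–(A3) with the same loss and the same oracle. Hence
$$\mathcal E(N)\ge\epsilon_{stat}^2\ge\tfrac13\Phi_N(s\lambda/\sigma).\tag{8}$$

We have $\Phi_N(R_1+R_2+R_3)\le3\sum_i\Phi_N(R_i)$. So it remains to prove $\mathcal E(N)\ge c\,\Phi_N(\ell)$ for $\ell=a$ and for $\ell=\mu\rho$. We may assume $\ell>0$.

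**Two instances from one body.** Let $K\subset W$ and $w\in K$ be given.

- For $\ell=a$, take $B=K$, $\theta^\star=aw$ and $M=\overline M=\{0\}$.
- For $\ell=\mu\rho$, take the norm and target of Lemma 5.

In both cases (A1) holds, and $\theta^\star$ is a fixed vector plus $\ell w$. Moreover,
$$\varphi^*(g)=\max_{x\in K}\langle g,x\rangle\qquad(g\in W).\tag{9}$$

We use three choices of $(K,w)$, each depending on a sign $\zeta$. In each, the target has the form
$$\theta^\star=\theta^\circ+\zeta\ell\gamma e,$$
where $e\in W$ is a unit vector. None of $\theta^\circ,\gamma,e,f$ depends on $\zeta$ or $\xi$. Let $P$ be the projection onto $e^\perp$.

**Family 1: the RSC tolerance.** Let $W=\mathbb Re$, $K=[-\gamma,\gamma]e$ and $w=\zeta\gamma e$, with $\gamma^2=2\tau/\sigma\le1$. Take $f(\theta)=\frac\sigma2\|P(\theta-\theta^\circ)\|^2$.

Then $\nabla f(\theta^\star)=0$. By (9), $|\langle e,h\rangle|\le\gamma\varphi(h)$. Hence $\frac\sigma2\|Ph\|^2\ge\frac\sigma2\|h\|^2-\tau\varphi^2(h)$, and (A2) holds.

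**Family 2: the noise.** This family is needed only if $\lambda>0$. Take $W,K,w$ as in Family 1, but with $\gamma^2=\min\{1,\lambda/(\sigma\ell)\}$. Let $f(\theta)=\frac\sigma2\|\theta-\theta^\circ\|^2$.

Condition (A2) is immediate. By (9), $\varphi^*(\nabla f(\theta^\star))=\sigma\ell\gamma^2\le\lambda$.

**Family 3: the condition number.** Let $W$ have orthonormal basis $e,e',u_j',u_j''$ for $1\le j\le m$. Put
$$\alpha^2=\frac\tau\sigma,\qquad\beta^2=\frac{\kappa-1}{72N},\qquad q_2=\frac{e'}2,\qquad q_3=\beta e,\qquad w=\frac{q_2+\zeta q_3}3,$$
$$K=\mathrm{conv}\big\{\pm w,\ \pm\alpha e,\ \pm(q_2+\tfrac12\xi_ju_j'),\ \pm(q_3+\tfrac12\xi_ju_j''):\ j\le m\big\}.$$
The signs $\xi$ are the same as in (4). The set $K$ is full-dimensional and lies in the unit ball of $W$. Here $\gamma=\beta/3$.

Take $f(\theta)=\frac L2\|P(\theta-\theta^\circ)\|^2$, so that $\nabla f(\theta^\star)=0$. To check (A2), let
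$$g_0=2\beta\Big(-\zeta e'+\zeta\sum_j\xi_ju_j'-\sum_j\xi_ju_j''\Big).$$
The vector $e+g_0$ is orthogonal to every generator of $K$ except $\pm\alpha e$. So $\varphi^*(e+g_0)=\alpha$ by (9). Also, $g_0\perp e$ and $\|g_0\|^2=4\beta^2(8N+1)\le(\kappa-1)/2$. Therefore
$$\langle e,h\rangle^2\le\big(\alpha\varphi(h)+\|g_0\|\|Ph\|\big)^2\le\frac{2\tau}\sigma\varphi^2(h)+(\kappa-1)\|Ph\|^2 .$$
This gives $\frac\sigma2\|h\|^2-\tau\varphi^2(h)\le\frac L2\|Ph\|^2$, and (A2) holds.

**The sign $\zeta$ stays hidden.** Fix the estimator's seed, and draw $\xi$ and $\zeta$ independently and uniformly.

In Families 1 and 2 with $B=K$, the oracle does not depend on $\zeta$. In every other case, let $C_\xi$ be obtained from $B$ by deleting the generators $\pm v^\star$, if present, and in Family 3 also $\pm w$. This set does not depend on $\zeta$. It has the form required by Lemma 4, using whichever of $q_1,q_2,q_3$ occur, and $C_\xi^+$ is full-dimensional.

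The deleted points are interior to $C_\xi^+$. Indeed, $v^\star\in(1-\mu)C_\xi^+$, and in Family 3 we have $w\in\frac23C_\xi^+$.

By Lemma 4, with probability at least $1/2$ over $\xi$, the estimator returns the same point for both values of $\zeta$. The two targets are $2\ell\gamma$ apart. Averaging over $\zeta$, $\xi$ and the seed gives $\mathcal E(N)\ge\ell^2\gamma^2/2$. The three families thus yield
$$\mathcal E(N)\ge\max\left\{\frac{\tau\ell^2}\sigma,\quad\frac12\min\Big\{\ell^2,\frac{\lambda\ell}\sigma\Big\},\quad\frac{(\kappa-1)\ell^2}{1296N}\right\}.$$
If $\ell<\lambda/\sigma$, then $\lambda\ell/\sigma\le\epsilon_{stat}^2$, which is covered by (8). Since $\kappa\ge2$, we conclude that $\mathcal E(N)\ge c\,\Phi_N(\ell)$. ∎

## H Proof of Theorem 3

### H.1 Upper bound

Apply Lemma 1, and then Theorem 1 with parameter $N/C$. Here $\kappa=16$, $\tau s/\sigma=\mathcal O(d/n)$ and $\epsilon_{stat}^2\asymp\nu^2d/n$. Since $\nu^2d/n\le\rho^2/N$, the rate (2) is $\mathcal O(H)$.

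### H.2 Lower bound

We use Lemma 5 with uniform $\xi$ and an independent random pair $(K,w)$. Call the pair *valid* if $w\in K$, the body $K$ lies in the unit ball, and $K$ has Gaussian width at most $\omega/2$. For a valid pair, the width of (4) is at most
$$\sqrt{2\log(8N+4)}+\sqrt{8N/s}+\omega/2\le\omega .$$
The last inequality uses $N\le s\omega^2/C$ and $\omega^2\ge C\log s$.

Let $C_\xi$ be (4) without the generators $\pm v^\star$. The *reference run* gives the estimator the true data $(X,y)$, but answers its queries from $C_\xi$.

The data do not depend on $\xi$. We may therefore condition on a valid pair, the data and the seed, and apply Lemma 4. It shows that the true run equals the reference run with probability at least $1-\exp(-N/2)$.

We give two priors. Under each, with probability at least $0.95$, the pair is valid and the reference run has the stated error. Averaging then gives a fixed valid instance on which the true run has that error with probability at least $0.9$.

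In both priors, $W=\mathbb R^D$ has Euclidean unit ball $B_W$, and $X_W$ is the block of $X$ acting on $W$.

**The first two terms of $H$.** Let
$$D=\left\lceil\min\left\{2n,\ \frac\rho\nu\sqrt{\frac{dn}N}\right\}\right\rceil,\qquad\alpha=\frac\omega{2\sqrt D},\qquad K=\alpha B_W,\qquad w\sim\mathcal N\Big(0,\frac{\alpha^2}{2D}I\Big),$$
with $D=2n$ if $\nu=0$. The hypotheses give $D\ge d\ge\omega^2$. So the pair is valid except with probability at most $\exp(-D/8)$.

The unknown part of the target is $\mu\rho w$. Each of its coordinates has prior variance $v=\mu^2\rho^2\omega^2/(8D^2)$. The reference run depends on $w$ only through the data. Given the data, $\mu\rho w$ is Gaussian, and we bound its covariance in two cases.

- If $D=2n$, the covariance equals $vI$ on $\ker X_W$, which has dimension at least $D/2$.
- If $D<2n$, then $v\le\nu^2/n$, and the covariance is $(v^{-1}I+\nu^{-2}X_W^\top X_W)^{-1}$. Except with probability at most $\exp(-D/8)$, we have $\mathrm{tr}(X_W^\top X_W)\le2nD$. In that case, at least $D/2$ eigenvalues of $X_W^\top X_W$ are at most $4n$.

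In both cases, at least $D/2$ covariance eigenvalues are at least $v/5$. By (5), the squared error exceeds $vD/100$, except with further probability at most $\exp(-D/4)$. Since $D\ge d\ge C$, the failure probabilities sum to less than $0.05$. Finally,
$$vD\asymp\frac{\rho^2d}{ND}\asymp\frac{d\rho^2}{nN}+\nu\rho\sqrt{\frac d{nN}} .$$

**The last term of $H$.** Let $D\ge2n$ be large. Draw $h_1,\dots,h_{2N}$ independently from $\mathcal N(0,I/(2D))$, and set
$$K=\mathrm{conv}\big(\{\pm h_j\}_j\cup D^{-1}B_W\big),\qquad w=\frac1{2N}\sum_jh_j .$$
Except with probability at most $2N\exp(-D/8)$, all $\|h_j\|\le1$. Then $K$ has width at most $\sqrt{2\log(4N)}+1\le\omega/2$, and the pair is valid.

Condition on $\xi$, $X$, $\varepsilon$ and the seed. Each answer in the reference run is either one of the points $\pm h_j$, or the lexicographic answer of the fixed set obtained by deleting these generators from $C_\xi$. Label the answer by its signed index in the first case, and by $0$ in the second. After padding with zero queries, there are at most $(4N+1)^N$ label sequences.

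Fix a label sequence $\pi$, and a set $S$ of $N$ indices containing all those that occur in $\pi$. Let $\theta^\pi$ be the estimator's output when its queries are answered as $\pi$ prescribes, whether or not those answers are correct. Then $\theta^\pi$ is a function of $(h_j)_{j\in S}$ and $X_W\sum_{j\notin S}h_j$.

Given these quantities, $\theta^\star$ is Gaussian. On $\ker X_W$, which has dimension at least $D/2$, its covariance is
$$\Big(\frac{\mu\rho}{2N}\Big)^2\frac N{2D}\,I=\frac{\mu^2\rho^2}{8ND}\,I .$$
By (5) and a union bound,
$$\mathbb P\Big(\exists\pi:\ \|\theta^\pi-\theta^\star\|^2\le\frac{\mu^2\rho^2}{160N}\Big)\le(4N+1)^N\exp(-D/4).$$

The output of the reference run is one of the points $\theta^\pi$. Both failure probabilities tend to zero as $D\to\infty$, and $\mu^2\rho^2/N\asymp s\rho^2/N^2$. Choosing the harder of the two priors completes the proof. ∎
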